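\documentclass[journal]{IEEEtran}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\begin{document}

\title{An Avoiding Sets Condition for Cluster Consensus with Vanishing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a compact set of stochastic matrices drives a linear multi-agent system to cluster consensus under arbitrary switching. The known combinatorial criterion needs inter-cluster common influence, self-loops, and either doubly stochastic matrices or undirected graphs with weights bounded away from zero. We give a finite combinatorial condition that applies to every compact set and any number of clusters. It is always sufficient for cluster consensus. It holds exactly when cluster consensus is robust, that is, survives all small perturbations that preserve the graphs and the ways in which their edges can vanish. For at most two clusters it is necessary and sufficient for cluster consensus itself. A shorter form of it is necessary and sufficient for any number of clusters when the matrices are doubly stochastic, or undirected with weights bounded away from zero. None of these results uses self-loops or common influence. Finally, for compact sets given by polynomial parametrizations, the robust property is decidable, whereas cluster consensus itself is undecidable already for three clusters.
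\end{abstract}

\section{Introduction}

Many coordination algorithms let each agent repeatedly replace its value by a weighted mean of the values it receives. The state of a network of $n$ agents then obeys
\begin{equation}
x(t)=P(t)x(t-1),\qquad t\ge1,\label{sys}
\end{equation}
where each $P(t)$ is a (row) stochastic matrix. Often one knows only a compact set $\cP$ from which the matrices are drawn. Blondel and Olshevsky \cite{BO} proved that all trajectories reach global consensus if and only if the graphs of $\cP$ admit no two set cycles that avoid each other. Compactness is their only hypothesis. Later work on global consensus gave a singly exponential test \cite{CHJ}, new semigroups of consensus matrices \cite{Hsu}, and results on contraction in seminorms \cite{OM}.

In cluster consensus, the agents are divided into $K$ groups, and the state must converge to a vector that is constant on each group. Han, Lu and Chen \cite{HLC} gave sufficient conditions for agreement within groups based on inter-cluster common influence. The closest work to ours is that of Shang \cite{Sh}, who carried the avoiding sets condition over to clusters. His theorem assumes common influence and positive diagonals. It also assumes that the matrices are doubly stochastic, or have undirected graphs and positive entries bounded away from zero. The assumptions on the entries make (\ref{sys}) converge automatically, by results on reciprocal and cut-balanced interactions \cite{Lo,HT}; see \cite{PCC} for a survey of such sufficient conditions. Without them convergence is the main difficulty, since vanishing weights can move whole groups back and forth on ever slower time scales. Clusters that do not depend on the weights have been characterized for a single fixed graph \cite{TC}. We know of no combinatorial criterion for switching in a general compact set with $K\ge2$.

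This paper gives one. We enlarge the notion of an avoiding cycle by two finite rules and call the forbidden cycles \emph{linked}.
\begin{itemize}
\item For every compact set and every $K$, the absence of linked cycles is necessary and sufficient for robust cluster consensus, in the sense of Definition 2 (Theorem 1).
\item For $K\le2$ it is necessary and sufficient for cluster consensus itself, with no assumption beyond compactness. For arbitrary $K$ we obtain an exact criterion in both cases of \cite{Sh} without common influence or self-loops (Theorem 2).
\item Some restriction of this kind is unavoidable. For polynomially parametrized compact sets, cluster consensus is undecidable when $K=3$. With $K$ unrestricted, it is undecidable even under common influence, self-loops and undirected graphs (Theorem 3).
\end{itemize}
The first rule, the \emph{jump}, is modeled on the iteration operation for probabilistic automata \cite{GO,FGKO}. The second, the \emph{transfer}, handles vanishing weights and is inspired by the hierarchy of metastable classes of Freidlin and Wentzell \cite{FW}. The main work is to show that these two rules account for all switching sequences and all rates at which weights vanish.

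\section{Preliminaries}

Let $V=\{1,\dots,n\}$. Graphs are directed, have vertex set $V$, and are identified with their edge sets. The graph of a stochastic matrix $P$ is $G(P)=\{(i,j):p_{ij}>0\}$. We write $N_G(S)$ for the set of out-neighbors of $S\subseteq V$, and $N_P=N_{G(P)}$. Distances are measured in the norm $\|\cdot\|_\infty$.

For partitions of $V$, $\pi\le\rho$ means that $\pi$ refines $\rho$. The finest common coarsening is $\pi\vee\rho$, and the coarsest common refinement is $\pi\wedge\rho$. Let $W_\pi$ be the space of vectors constant on each block of $\pi$, and let $[S]_\pi$ be the union of the blocks that meet $S$. The partition of a graph $G$ into weakly connected components is $\pi(G)$. A \emph{clustering} is a fixed partition $\cC$ with $K$ blocks.

Put $\Fix P=\{x:Px=x\}$. This space contains $W_{\pi(G(P))}$. Its dimension is the number of \emph{sinks} of $G(P)$, that is, of strongly connected components with no outgoing edge. Deleting edges cannot decrease the number of sinks.

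\noindent\textbf{Definition 1.} A nonempty set $\cP$ of stochastic matrices is \emph{convergent} if (\ref{sys}) converges for every $x(0)$ and all $P(1),P(2),\ldots\in\cP$. It is a \emph{cluster consensus set} \cite{Sh} if, in addition, the limit always lies in $W_\cC$.

Constant trajectories show that a cluster consensus set satisfies
\begin{equation}
\Fix P\subseteq W_\cC,\quad \cC\le\pi(G(P))\qquad(P\in\cP).\label{fix}
\end{equation}

\noindent\textbf{Definition 2.} A \emph{germ} of a compact set $\cP$ is a pair of graphs $(H,G)$ such that some sequence of matrices in $\cP$ with graph $G$ converges to a matrix with graph $H$. We call $\cP$ a \emph{robust cluster consensus set} if, for some $\delta>0$, every compact set of stochastic matrices with the same germs as $\cP$ and within Hausdorff distance $\delta$ of $\cP$ is a cluster consensus set.

\noindent\textbf{Remark 1.} A germ has $H\subseteq G$, and records that the edges of $G\setminus H$ can vanish while those of $H$ persist. Every $P\in\cP$ gives the germ $(G(P),G(P))$. There are finitely many germs, and they carry no information about the relative sizes of the vanishing weights.

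The next lemma collects facts of a kind familiar from the theory of convergent matrix products \cite{DL,VEB}. Let $\cM(\cP)$ be the closed convex hull of all finite nonempty products from $\cP$. It is a compact semigroup.

\noindent\textbf{Lemma 1.} {\itshape If $\cP$ is convergent, so is $\cM(\cP)$, and the following hold for $M,M'\in\cM(\cP)$.
\begin{itemize}
\item[(a)] $\Fix(MM')=\Fix M\cap\Fix M'$.
\item[(b)] If $G(M')\subseteq G(M)$, then $\Fix M\subseteq\Fix M'$.
\item[(c)] If $\Fix M=W_\pi$, then $M^l\to E=\sum_{B\in\pi}{\bf1}_B\nu_B^T$, where $\nu_B$ is a probability vector supported in $B$.
\end{itemize}}

\noindent\textbf{Proof.} The set of finite products is convergent. A trajectory driven by convex combinations of finite products is the mean of a random trajectory driven by independently chosen finite products. It therefore converges, by bounded convergence. Now let $x(t)=M_tx(t-1)$ with $M_t\in\cM(\cP)$, and choose such convex combinations $M_t'$ within $2^{-t}$ of $M_t$. For $t>s$, $x(t)$ is within $2^{-s}\|x(0)\|$ of the convergent sequence $M_t'\cdots M_{s+1}'x(s)$. Hence $x(t)$ is Cauchy.

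If $MM'x=x$, the trajectory $x,M'x,x,\dots$ converges. So $M'x=x=Mx$, which gives (a). In (b) we have $G(MM')\subseteq G(M^2)$, so $\dim\Fix(MM')\ge\dim\Fix M^2\ge\dim\Fix M$, and (a) applies. In (c) the limit $E$ exists, has its columns in $\Fix M=W_\pi$, and fixes each ${\bf1}_B$. $\Box$

\section{Cluster Consensus Analysis}

From now on $\cP$ is a nonempty compact set of stochastic matrices, and $\cG=\{G(P):P\in\cP\}$. For comparison we list the hypotheses of \cite{Sh}. None is in force unless stated.

\noindent\textbf{Assumption 1.} All diagonal entries are positive.

\noindent\textbf{Assumption 2.} Every graph in $\cG$ is undirected.

\noindent\textbf{Assumption 3.} The positive entries of the matrices in $\cP$ have a positive lower bound.

\noindent\textbf{Assumption 4.} All matrices are doubly stochastic.

\noindent\textbf{Remark 2.} Inter-cluster common influence means that $PW_\cC\subseteq W_\cC$ for all $P\in\cP$. Theorem 1 of \cite{Sh} requires this together with Assumptions 1, 2, 3 or Assumptions 1, 4.

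\subsection{Linked Cycles}

For a partition $\pi$, let $D_\pi$ be the union of the graphs $G$ over all germs $(H,G)$ with $\pi(H)\le\pi$. These are the edges available when all weights between blocks of $\pi$ are very small. An ordered pair $(B,B')$ of distinct blocks is an \emph{outlet} of $\pi$ if every vertex of $B$ starts a path in $D_\pi$ that stays in $B$ until its last edge, which enters $B'$.

\noindent\textbf{Definition 3.} For a nonempty set $\cE$ of outlets of $\pi$, the \emph{transfer graph} is
$$
\Theta(\pi,\cE)=\bigcup_{B\in\pi}(B\times B)\ \cup\bigcup_{(B,B')\in\cE}(B\times B').
$$
Let $\widehat\cG$ be the smallest family that contains $\cG$ and contains every $\Theta(\pi,\cE)$ whenever $\pi=\pi(G_1)\vee\dots\vee\pi(G_m)$ with $m\ge1$ and $G_1,\dots,G_m\in\widehat\cG$. Such partitions $\pi$ are called \emph{levels}.

An \emph{avoiding pair} is a pair of disjoint nonempty subsets of $V$.

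\noindent\textbf{Definition 4.} Let $\cF$ be $\cG$ or $\widehat\cG$. The \emph{moves} $X\xrightarrow{\pi}Y$ of $\cF$, between avoiding pairs $X=(S,S')$ and $Y=(T,T')$ and labeled by partitions, are generated by three rules.
\begin{itemize}
\item \emph{Step.} If $G\in\cF$, $N_G(S)\subseteq T$ and $N_G(S')\subseteq T'$, then $X\xrightarrow{\pi(G)}Y$.
\item \emph{Composition.} If $X\xrightarrow{\pi}Z$ and $Z\xrightarrow{\rho}Y$, then $X\xrightarrow{\pi\vee\rho}Y$.
\item \emph{Jump.} If $Y\xrightarrow{\pi}Y$, $S\subseteq[T]_\pi$ and $S'\subseteq[T']_\pi$, then $X\xrightarrow{\pi}Y$.
\end{itemize}
A \emph{cycle} is a move $X\xrightarrow{\pi}X$. It is \emph{linked} if some block of $\pi\vee\cC$ meets both $S$ and $S'$.

\noindent\textbf{Remark 3.} Cycles composed only of steps of $\cG$ are the avoiding set cycles of \cite{BO}. Those forbidden in \cite{Sh} are the ones in which a cluster meets both sets. If there is no linked cycle, then $\cC\le\pi(G)$ for every $G\in\cG$. Otherwise two components of $G$ meeting the same cluster would form a linked cycle of one step.

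\subsection{Realization and Tracing Lemmas}

We first pass from moves to matrices. Say that $M$ \emph{realizes} a graph $G$ if $G(M)\subseteq G$ and $\Fix M=W_{\pi(G)}$.

\noindent\textbf{Lemma 2.} {\itshape Let $\cP$ be a cluster consensus set and let $\cF$ be $\cG$ or $\widehat\cG$. If every graph of $\cF$ is realized in $\cM(\cP)$, then $\cF$ has no linked cycle.}

\noindent\textbf{Proof.} We show by induction that each move $(S,S')\xrightarrow{\pi}(T,T')$ has a matrix $M\in\cM(\cP)$ with $\Fix M=W_\pi$, $N_M(S)\subseteq T$ and $N_M(S')\subseteq T'$. For steps this is the hypothesis, and for compositions it follows from Lemma 1(a).

Let $M$ belong to a cycle at $(T,T')$, and let $E=\lim M^l$. Then $N_E(T)\subseteq T$ and $N_E(T')\subseteq T'$. By Lemma 1(c), $\Fix E=W_\pi$ and
\begin{equation}
N_E([T]_\pi)\subseteq T,\qquad N_E([T']_\pi)\subseteq T'.\label{sat}
\end{equation}
So $E$ serves for every jump based on this cycle, which completes the induction. By (\ref{sat}), no block of the label $\pi$ of a cycle meets both of its sets. Finally, $\cC\le\pi$ by (\ref{fix}). $\Box$

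Passing from matrices to moves requires limits of products of unbounded length. A \emph{word} is a finite sequence $w=(P_1,\dots,P_m)$ from $\cP$, with product $\Pi(w)=P_1\cdots P_m$. It drives a Markov chain on $V$ that uses $P_t$ between times $t-1$ and $t$. The chain \emph{crosses} $\pi$ when it passes from one block of $\pi$ to another. Let $\lambda_\pi(w)$ be the largest probability, over all starting times and vertices, that it crosses $\pi$ by time $m$. Then
\begin{equation}
\begin{gathered}
\max\{\lambda_\pi(u),\lambda_\pi(v)\}\le\lambda_\pi(uv)\le\lambda_\pi(u)+\lambda_\pi(v),\\
\max\{\lambda_\pi,\lambda_\rho\}\le\lambda_{\pi\wedge\rho}\le\lambda_\pi+\lambda_\rho .
\end{gathered}\label{lam}
\end{equation}

To avoid repeated extraction of subsequences, fix a free ultrafilter on the positive integers. Limits in $k$, and the phrase ``almost all $k$'', refer to it. Thus every bounded sequence converges, and one of any finitely many exhaustive alternatives holds for almost all $k$.

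A \emph{limit word} is a sequence $\bw=(w_k)$ of nonempty words, defined for almost all $k$. Limit words are concatenated termwise, and factors that are empty for almost all $k$ are discarded. Put $\Pi(\bw)=\lim\Pi(w_k)$ and $\lambda_\pi(\bw)=\lim\lambda_\pi(w_k)$. By (\ref{lam}) there is a partition $\rho(\bw)$ such that $\lambda_\pi(\bw)=0$ exactly when $\pi\ge\rho(\bw)$. Moreover,
$$
\rho(\bu\bv)=\rho(\bu)\vee\rho(\bv).
$$

For $X=(S,S')$ write $XM=(N_M(S),N_M(S'))$. Call $\bw$ \emph{traced} if $\rho(\bw)$ is a level and, whenever $X$ and $X\Pi(\bw)$ are avoiding pairs, $\widehat\cG$ has a move from $X$ to $X\Pi(\bw)$ with label $\ge\rho(\bw)$.

\noindent\textbf{Lemma 3.} {\itshape If $\widehat\cG$ has no linked cycle, then every limit word is traced.}

\noindent\textbf{Proof.} A limit word of length one has a product $P\in\cP$ and $\rho=\pi(G(P))$, so it is traced by a step. A concatenation of traced limit words is traced, because $XM$ is an avoiding pair whenever $XMM'$ is.

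We prove the following statement by downward induction on $j$.

$(I_j)$ There is $\eta_j>0$ such that $\bw$ is traced whenever $\lambda_\pi(\bw)\le\eta_j$ for some $\pi$ with at least $j$ blocks.

The statement $(I_{n+1})$ is vacuous. The statement $(I_1)$ is the lemma, since $\lambda_{\{V\}}=0$. Assume $(I_{j+1})$, put $\eta=\eta_{j+1}$, and fix $\pi$ with exactly $j$ blocks. As there are finitely many partitions, it suffices to find a threshold for this $\pi$.

\emph{Step 1: pieces.} Call a word $u$ \emph{quiet} if $\lambda_{\pi'}(u)\le\eta$ for some $\pi'$ with more than $j$ blocks. A \emph{piece} is a nonempty word that is not quiet, but becomes quiet or empty when its last matrix is deleted. Reading from the left, we can cut any word into pieces followed by a quiet or empty remainder.

By $(I_{j+1})$, a limit word with quiet terms is traced. Hence so is a \emph{limit piece}, by which we mean a limit word whose terms are pieces. Every limit piece $\bu$ satisfies
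\begin{equation}
\lambda_\pi(\bu)<\eta\ \Longrightarrow\ \rho(\bu)\ge\pi.\label{piece}
\end{equation}
Indeed, (\ref{lam}) gives $\lambda_{\pi\wedge\rho(\bu)}(\bu)<\eta$. So $\pi\wedge\rho(\bu)$ has at most $j$ blocks and equals $\pi$.

\emph{Step 2: the threshold.} All sufficiently small $\eps>0$ have the following properties.
\begin{itemize}
\item[(A)] If $P\in\cP$ and $\lambda_\pi(P)\le\eps$, then $G(P)\subseteq D_\pi$.
\item[(B)] If some piece $u$ has $\lambda_\pi(u)\le\eps$, then $\pi$ is a level.
\item[(C)] Let $v$ consist of $L=3^n$ pieces, with $\lambda_\pi(v)\le\eps$, and let $i,i'$ lie in one block of $\pi$. Then there is a vertex $c$ such that the chain driven by $v$, started at either $i$ or $i'$, ends at $c$ without crossing $\pi$ with probability at least $\eps$.
\end{itemize}
Each property persists when $\eps$ decreases. So suppose that one of them fails for every $\eps=1/k$.

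For (A) we get a germ $(H,G)$ with $\pi(H)\le\pi$ and $G\not\subseteq D_\pi$, which is impossible. For (B) we get a limit piece with $\lambda_\pi=0$. It is traced and has $\rho=\pi$ by (\ref{piece}), so $\pi$ is a level after all.

For (C) we get traced limit pieces $\bu_1,\dots,\bu_L$, all with $\rho=\pi$, such that rows $i$ and $i'$ of $\Pi(\bu_1\cdots\bu_L)$ have disjoint supports. The $L+1$ pairs $(\{i\},\{i'\})\Pi(\bu_1)\cdots\Pi(\bu_l)$, $0\le l\le L$, are then avoiding pairs inside one block of $\pi$. Two of them coincide. This gives a linked cycle, a contradiction.

Fix such an $\eps<\min\{\eta,1/2\}$. We show that $\eps/2$ is a valid threshold. Let $\lambda_\pi(\bw)\le\eps/2$, so that $\lambda_\pi(w_k)\le\eps$ for almost all $k$. After removing the traced remainder, we may assume that each $w_k$ is a nonempty concatenation of pieces. By (B), $\pi$ is a level.

Consider all limit pieces $\bu$ obtained by selecting one of the pieces of each $w_k$, and let $\sigma$ be the join of their partitions $\rho(\bu)$. Then $\sigma\ge\pi$ by (\ref{piece}). Selecting a maximizing piece shows that
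$$
r_k:=\max\{\lambda_\sigma(u):u\text{ a piece of }w_k\}\to0 .
$$
Mark finitely many of these limit pieces whose partitions already have join $\sigma$. They occur in the same order for almost all $k$, so they cut the rest of $\bw$ into finitely many \emph{gaps}. A gap with a bounded number of pieces is traced and has $\rho\le\sigma$. In Steps 3 and 4, $\bv=(v_k)$ is a gap whose number of pieces tends to infinity.

\emph{Step 3: the flow between blocks.} Let $B,B'\in\pi$ lie in different blocks of $\sigma$. For $i\in B$, let $g_t(i)$ be the probability that the chain driven by $v_k$, started from $i$ at time $t$, leaves $B$ and enters $B'$ at its first exit. Put
$$
\overline g_k=\max_{t,\ i\in B}g_t(i),\qquad \underline g_k=\min_{i\in B}g_0(i).
$$
We claim that
\begin{equation}
\eps\,\overline g_k\le2\underline g_k+(L+1)r_k.\label{har}
\end{equation}
The chain stays in $B$ with probability at least $1/2$, so $\min_Bg_t\le2\underline g_k$ for every $t$. Take a time at which $\overline g_k$ is attained, and let $t$ be the first piece boundary at or after it. Then $\overline g_k\le r_k+\max_Bg_t$.

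If fewer than $L$ pieces follow $t$, then $\max_Bg_t\le Lr_k$ and (\ref{har}) holds. Otherwise let $t'$ be the boundary $L$ pieces later. Apply (C) to a maximizer $i$ and a minimizer $i'$ of $g_t$ on $B$. This gives
\begin{align*}
g_t(i)&\le Lr_k+(1-\eps)\overline g_k+\eps g_{t'}(c),\\
\eps g_{t'}(c)&\le g_t(i')\le2\underline g_k ,
\end{align*}
and (\ref{har}) follows.

Let $\cE$ be the set of such pairs $(B,B')$ with $\lim\overline g_k>0$. By (\ref{har}) they have $\lim\underline g_k>0$, so by (A) they are outlets of $\pi$. Let $\pi_\bv$ be obtained from $\pi$ by merging the two blocks of each pair in $\cE$. It is a level, since it equals $\pi$ or $\pi(\Theta(\pi,\cE))$. We have
\begin{equation}
\pi_\bv\le\rho(\bv)\le\sigma\vee\pi_\bv.\label{range}
\end{equation}
The first inequality follows from (\ref{piece}) and the definition of $\cE$.

For the second, the probability of at least $m$ crossings of $\pi$ is at most $2^{-m}$, from any start. By the strong Markov property, the probability that some crossing goes from $B$ to $B'$ is therefore at most $2\overline g_k$. A crossing of $\sigma\vee\pi_\bv$ must use a pair $(B,B')\notin\cE$ whose blocks lie in different blocks of $\sigma$. For these pairs $\overline g_k\to0$, which proves (\ref{range}).

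\emph{Step 4: a move across the gap.} Let $X=(S,S')$ and $X\Pi(\bv)$ be avoiding pairs. For $0\le s\le L$, let $M_s$ be the product of $\bv$ with its last $s$ pieces removed. Each $X_s=XM_s=(S_s,S_s')$ is an avoiding pair.

Let $i\in B\in\pi$. Row $i$ of $M_s$ has mass at least $1/2$ on $B$. If $(B,B')\in\cE$, its mass on $B'$ is at least $\lim(\underline g_k-sr_k)/2>0$, because the chain can enter $B'$ before the last $s$ pieces and then stay there. Let $Y=X$ if $\cE$ is empty, and otherwise let $Y=(N_\Theta(S),N_\Theta(S'))$ with $\Theta=\Theta(\pi,\cE)$. The two sets of $Y$ are thus contained in $[S_s]_\pi$ and $[S_s']_\pi$, respectively, for every $s$.

Choose $a>b$ with $X_a=X_b$. The traced pieces in between give a cycle at $X_a$ with label $\kappa\ge\pi$. It is not linked, so $[S_a]_\kappa$ and $[S_a']_\kappa$ are disjoint. Hence $Y$ is an avoiding pair, and there is a jump $Y\xrightarrow{\kappa}X_a$. Go from $X$ to $Y$ by a step of $\Theta$ if $\cE\ne\emptyset$, jump to $X_a$, and follow the last $a$ pieces to $X_0$. The result is a move from $X$ to $X\Pi(\bv)$ with label $\ge\pi_\bv$.

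By (\ref{range}), $\rho(\bw)$ is the join of $\sigma$ and the partitions $\pi_\bv$ of the unbounded gaps. It is therefore a level. Composing the moves across all gaps and marked pieces gives a move with label $\ge\rho(\bw)$. So $\bw$ is traced. $\Box$

\subsection{Avoiding Sets Condition}

\noindent\textbf{Theorem 1.} {\itshape Let $\cP$ be any nonempty compact set of $n\times n$ stochastic matrices and $\cC$ any clustering. The following are equivalent.
\begin{itemize}
\item[(1)] $\widehat\cG$ has no linked cycle.
\item[(2)] Every compact set of stochastic matrices with the same germs as $\cP$, including $\cP$, is a cluster consensus set.
\item[(3)] $\cP$ is a robust cluster consensus set.
\end{itemize}}

\noindent\textbf{Theorem 2.} {\itshape Let $\cP$ be a nonempty compact set of stochastic matrices. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $K\le2$;
\item[(b)] Assumption 3 holds, and each weakly connected component of each graph in $\cG$ contains only one sink, as is the case under Assumption 2;
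\item[(c)] Assumption 4 holds.
\end{itemize}
Then $\cP$ is a cluster consensus set if and only if $\cG$ has no linked cycle.}

\noindent\textbf{Remark 4.} By Theorem 1, every sufficient condition for cluster consensus that depends only on $\cC$ and the germs implies (1). Condition (1) can be checked by applying Definitions 3 and 4 until nothing new appears, since there are finitely many graphs and labeled moves. If $\cP$ is semialgebraic over $\mathbb{Q}$, its germs can be computed by quantifier elimination. Robust cluster consensus is therefore decidable for such sets.

Before the proofs we show that both new rules are needed, and recover the theorem of \cite{Sh}.

\noindent\textbf{Example 1.} Let $\cC=\{\{1,2\},\{3\}\}$, and let $\cP$ consist of
$$
P_1=\begin{pmatrix}1&0&0\\ \frac12&\frac12&0\\0&0&1\end{pmatrix},\qquad
P_2=\begin{pmatrix}0&1&0\\0&0&1\\0&0&1\end{pmatrix}.
$$
No cycle of steps alone is linked. Indeed, a product containing $P_2$ twice has a positive third column, and under $P_1$ the vertices $1,2$ share an out-neighbor. However, $P_1$ gives a cycle at $(\{1\},\{3\})$ with label $\cC$. A step of $P_2$ leads from there to $(\{2\},\{3\})$, and a jump leads back. This cycle has label $\{V\}$, so $\cP$ is not a cluster consensus set by Theorem 2(a).

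\noindent\textbf{Example 2.} Take singleton clusters and $\cP=\{I-\eps\Delta:0\le\eps\le1/3\}$, where $\Delta$ is the Laplacian of the path $1$--$2$--$3$. This is a cluster consensus set by Corollary 1 below, and $\cG$ has no linked cycle. But $\cC$ is a level with outlets $(\{2\},\{1\})$ and $(\{2\},\{3\})$. Their transfer graph gives a linked cycle at $(\{1\},\{3\})$. Hence there are compact sets arbitrarily close to $\cP$, with the same germs, that are not cluster consensus sets. They satisfy Assumptions 1 and 2 and common influence.

\noindent\textbf{Corollary 1.} {\itshape Under Assumptions 1, 2, 3 or Assumptions 1, 4, $\cP$ is a cluster consensus set if and only if $\cC\le\pi(G)$ for all $G\in\cG$.}

\noindent\textbf{Proof.} Necessity is (\ref{fix}). In both cases every vertex has a self-loop, and weakly connected components are strongly connected. Induction over the three rules then shows that moves of $\cG$ can only enlarge the two sets, and that the sets of a cycle are unions of blocks of its label. If $\cC\le\pi(G)$ for all $G$, no cycle is linked, and Theorem 2 applies. $\Box$

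With Remark 3, this gives \cite[Thm.~1]{Sh} with cycles of length one and without common influence. This special case can also be deduced from the convergence results in \cite{Lo,HT}.

\noindent\textbf{Proof of Theorem 1.} The implication (2) $\Rightarrow$ (3) is immediate.

(1) $\Rightarrow$ (2). Since (1) depends only on the germs, it suffices to treat $\cP$. We claim that every limit word satisfies
\begin{equation}
\Fix\Pi(\bw)=W_{\rho(\bw)}.\label{fixw}
\end{equation}
Put $M=\Pi(\bw)$. No edge of $G(M)$ leaves a block of $\rho(\bw)$, which gives one inclusion. Suppose that $Mx=x$ and that $x$ is not constant on a block $B$. Let $S$ and $S'$ be the sets where $x$ is largest and smallest on $B$. Then $N_M(S)\subseteq S$ and $N_M(S')\subseteq S'$. So all $(S,S')M^l$ are avoiding pairs inside $B$, and two of them coincide. Lemma 3 gives a linked cycle, a contradiction. This proves (\ref{fixw}).

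Let $x$ and $y$ be accumulation points of a trajectory. Choose $t_k<s_k<t_k'$ with $x(t_k)\to x$, $x(s_k)\to y$ and $x(t_k')\to x$. Put
\begin{align*}
u_k&=(P(t_k'),\dots,P(s_k+1)),\\
v_k&=(P(s_k),\dots,P(t_k+1)).
\end{align*}
Then $\Pi(\bu\bv)x=x$, so $x\in W_{\rho(\bu\bv)}\subseteq W_{\rho(\bv)}$ by (\ref{fixw}). Hence $y=\Pi(\bv)x=x$, and the trajectory converges. Its limit is fixed by $P=\lim P(k)\in\cP$. By (\ref{fixw}) and Remark 3, the limit lies in $W_{\pi(G(P))}\subseteq W_\cC$.

(3) $\Rightarrow$ (1). For each $G\in\cG$ choose $A_G\in\cP$ with graph $G$. For a germ $(H,G)$ and an edge $e=(i,j)\in G$, let $A_H^e$ be $A_H$ with row $i$ replaced by the $j$th unit row. Define
$$
P_{H,G,e}(\eps)=(1-\eps-\eps^{n+1})A_H+\eps A_H^e+\eps^{n+1}A_G
$$
for $0\le\eps\le\eps_0\le1/3$. Its graph is $H$ at $\eps=0$ and $G$ otherwise. Let $\cP'$ be the union of $\cP$ and these finitely many arcs. It is compact and has the same germs as $\cP$. By (3), it is a cluster consensus set when $\eps_0>0$ is small. By Lemma 2, it suffices to realize every graph of $\widehat\cG$ in $\cM(\cP')$.

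Let $G\in\cG$, $A_Gx=x$ and $e=(i,j)\in G$. By Lemma 1(b), $x$ is fixed by $P_{G,G,e}(\eps_0)=(1-\eps_0)A_G+\eps_0A_G^e$. So $x_i=x_j$. Thus $A_G$ realizes $G$.

We continue by induction along Definition 3. Let $\pi$ be a join of component partitions of graphs already realized. By Lemma 1(a) and (c), $\cM(\cP')$ contains a projection $E=\sum_{B\in\pi}{\bf1}_B\nu_B^T$. Let $(B,B')$ be an outlet of $\pi$. Take a shortest path $e_1,\dots,e_l$ as in the definition of an outlet, starting in the support of $\nu_B$. Then $l\le n$, and $e_s\in G_s$ for germs $(H_s,G_s)$ with $\pi(H_s)\le\pi$. Put
$$
M_\eps=E\,P_{H_1,G_1,e_1}(\eps)\cdots P_{H_l,G_l,e_l}(\eps)\,E.
$$
The edge $e_s$ has weight at least $\eps$ in its factor. All entries between different blocks are $O(\eps^{n+1})$, except that of $e_l$ in $P_{H_l,G_l,e_l}(\eps)$, which is $O(\eps)$.

Now $M_\eps=\sum_{A,A'\in\pi}q_{AA'}{\bf1}_A\nu_{A'}^T$ for a stochastic matrix $q$ indexed by blocks, and powers of $M_\eps$ correspond to powers of $q$. The entry $\phi=q_{BB'}$ satisfies $c\eps^n\le\phi=O(\eps)$ for some $c>0$. All other off-diagonal entries are $O(\eps^{n+1})=o(\phi)$. As $\eps\to0$, the matrix $M_\eps^{\lfloor1/\phi\rfloor}$ therefore tends to
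$$
M_{B,B'}=E+(1-\mathrm{e}^{-1}){\bf1}_B(\nu_{B'}-\nu_B)^T\in\cM(\cP').
$$
Its fixed vectors are the vectors of $W_\pi$ with equal values on $B$ and $B'$. By Lemma 1(b), the fixed space of the average of the $M_{B,B'}$ over $(B,B')\in\cE$ is the intersection of their fixed spaces. This average realizes $\Theta(\pi,\cE)$. $\Box$

\noindent\textbf{Proof of Theorem 2.} \emph{Necessity.} By Lemma 2 it suffices to show that $\Fix P=W_{\pi(G(P))}$ for $P\in\cP$. In cases (b) and (c), each weakly connected component has one sink, so the dimensions agree. In case (a), (\ref{fix}) shows that $\Fix P$ is either the space of constants or $W_\cC$. In the latter event no edge joins the clusters, so $\pi(G(P))=\cC$. The equality holds in both events.

\emph{Sufficiency.} In case (a), every level has at most two blocks, by Remark 3. All vertices of a transfer graph then share an out-neighbor, so such a graph gives no step. In case (b), every germ has $H=G$, so there are no outlets. In both cases $\widehat\cG$ and $\cG$ have the same moves, and Theorem 1 applies.

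In case (c), the sum of the $m$ largest entries of $x(t)$ is nonincreasing for each $m$. The accumulation points of the trajectory are thus permutations of one vector, and form a finite set $\Omega$. Draw an arc from $y$ to $y'$ if $(y,y')$ is an accumulation point of $(x(t-1),x(t))$. Eventually the point of $\Omega$ nearest to $x(t)$ follows these arcs, and it visits every point of $\Omega$ infinitely often.

If $|\Omega|>1$, there is therefore a nonconstant closed walk $y_0,\dots,y_\ell=y_0$. By compactness, $y_l=P_ly_{l-1}$ with $P_l\in\cP$. Double stochasticity gives
$$
\sum_{i,j}(P_l)_{ij}\big(y_l(i)-y_{l-1}(j)\big)^2=\|y_{l-1}\|_2^2-\|y_l\|_2^2=0 .
$$
Fix a value $c$ taken by $y_0$, and let $S_l=\{i:y_l(i)=c\}$. These are nonempty proper subsets of $V$. For every edge $(i,j)$ of $G(P_l)$, we have $i\in S_l$ exactly when $j\in S_{l-1}$. So the pairs $(S_l,V\setminus S_l)$, in decreasing order of $l$, form a cycle of steps.

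This cycle is not linked at any starting point, so every $S_l$ is a union of blocks of its label. Each edge of $G(P_l)$ lies within such a block, and hence $S_l=S_{l-1}$. As $c$ was arbitrary, the walk is constant, a contradiction. Thus $x(t)$ converges. Its limit lies in $\Fix P=W_{\pi(G(P))}\subseteq W_\cC$ for some $P\in\cP$. $\Box$

\subsection{Undecidability for Three Clusters}

No computable criterion extends Theorem 2(a) to $K=3$. Call a set of matrices \emph{polynomial} if it is given as a finite union of images of compact rational boxes under polynomial maps with rational coefficients. Remark 4 applies to such sets.

\noindent\textbf{Theorem 3.} {\itshape It is undecidable whether a polynomial set of stochastic matrices is a cluster consensus set for a given clustering with $K=3$. With $K$ unrestricted, the problem is also undecidable for polynomial sets that satisfy Assumptions 1 and 2 and inter-cluster common influence.}

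A probabilistic automaton consists of a finite state set $Q$, an initial state $q_0$, a set $F\subseteq Q$, and rational stochastic matrices $A_a$ indexed by a finite alphabet $\Sigma$. It accepts $w=a_1\cdots a_m$ with probability $p(w)=(A_{a_1}\cdots A_{a_m}{\bf1}_F)_{q_0}$. Gimbert and Oualhadj \cite{GO} proved that it is undecidable whether $\sup_{w\in\Sigma^*}p(w)=1$. We encode $p/(1-p)$ as a ratio of two slow rates. Related ratio problems for automata are shown to be undecidable in \cite{CKMP}.

\noindent\textbf{Proof.} Let $U=(Q\times\{0,1\})\cup\{d\}$ and $o=(q_0,0)$. We define stochastic matrices $Z_a$ on $U$ for $a\in\Sigma\cup\{*\}$. For $a\in\Sigma$, $Z_a$ sends $(q,0)$ to $(q',1)$ with weight $(A_a)_{qq'}/2$. The matrix $Z_*$ sends $(q,1)$ to $(q,0)$ with weight $1/2$. All remaining weight in every row goes to $d$.

Let $f$ and $h$ be the indicator vectors of $F\times\{0\}$ and $(Q\setminus F)\times\{0\}$. Every product $Z$ of these matrices, possibly empty, satisfies
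\begin{equation}
(Zf)_o=c\,p(w),\qquad (Zh)_o=c\,(1-p(w))\label{acc}
\end{equation}
for some $c\in[0,1]$ and $w\in\Sigma^*$.

The three clusters are a single vertex $z$ and two copies $U_1,U_2$ of $U$, with distinguished vertices $o_1,o_2$. The set $\cP$ consists of the matrices $\mathrm{diag}(1,Z_a,Z_a)$ and the \emph{resets} $R_{\eps,\theta}$, for $0\le\eps\le1/2$ and $\theta\in\{0,1\}$. In a reset:
\begin{itemize}
\item $z$ gives weight $1$ to itself;
\item $i\in U_1$ gives weight $\eps h_i+\eps^2$ to $z$ and the rest to $o_1$;
\item $i\in U_2$ gives weight $\eps f_i+\eps^2$ to $z$ if $\theta=0$, or to $o_1$ if $\theta=1$, and the rest to $o_2$.
\end{itemize}
With $J$ the stochastic matrix whose entries are all equal, put
$$
\cP'=\{(1-\delta-\delta^2)I+\delta P+\delta^2J:P\in\cP,\ 0\le\delta\le\tfrac12\}.
$$
Each matrix of $\cP'$ is positive or equals $I$, so Assumptions 1 and 2 hold. Give $\cP'$ singleton clusters. Common influence is then automatic, and cluster consensus means convergence. Both claims follow from the three implications below.

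\emph{If $\sup p<1$, then $\cP$ is a cluster consensus set.} We may assume $x_z=0$. With finitely many resets, each copy converges to the final value of its vertex $d$. Otherwise let the $k$th reset be $R_{\eps_k,\theta_k}$, and let $u_k,v_k$ be the values at $o_1,o_2$ just before it. By (\ref{acc}),
$$
u_{k+1}=(1-\beta_k)u_k,\quad v_{k+1}=(1-\alpha_k)v_k+\alpha_k\theta_ku_k,
$$
where $\alpha_k=\eps_kc_kp(w_k)+\eps_k^2$ and $\beta_k=\eps_kc_k(1-p(w_k))+\eps_k^2$. In particular, $(1-\sup p)\alpha_k\le\beta_k$.

Telescoping gives $\sum\beta_k|u_k|<\infty$, and hence $\sum\alpha_k|u_k|<\infty$. From $\alpha_k|v_k|\le|v_k|-|v_{k+1}|+\alpha_k|u_k|$ we get $\sum\alpha_k|v_k|<\infty$. So $u_k$ and $v_k$ converge. Since $\alpha_k,\beta_k\ge\eps_k^2$ and the values are bounded, we also have $\eps_k(|u_k|+|v_k|)\to0$. Between resets $k$ and $k+1$, all values on $U_1$ and $U_2$ are within $2\eps_k(|u_k|+|v_k|)$ of $u_k$ and $v_k$, respectively. Thus $x(t)$ converges to a vector of $W_\cC$.

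\emph{If $\cP$ is a cluster consensus set, then $\cP'$ is convergent.} The set $\cP\cup\{I,J\}$ is convergent, and Lemma 1 applies.

\emph{If $\cP'$ is convergent, then $\sup p<1$.} Suppose that $\sup p=1$. Taking powers $\lfloor s/\delta\rfloor$ and letting $\delta\to0$ shows that $\cM(\cP')$ contains $\exp(s(P-I))$ for all $P\in\cP$ and $s\ge0$. It therefore contains the idempotent $R_{0,0}$.

Let $\tilde Z_a$ be the submatrix of $Z_a$ on $U\setminus\{d\}$. Since $\tilde Z_a^2=0$, the corresponding submatrix of $\exp(s(Z_a-I))$ is $\mathrm{e}^{-s}(I+s\tilde Z_a)$. Choose $w=a_1\cdots a_m$ with $p(w)$ close to $1$, and multiply these exponentials along $a_1,*,\dots,a_m,*$ with $s$ large. We obtain $N=\mathrm{diag}(1,Z,Z)\in\cM(\cP')$ with $(Zf)_o>0$ and $(Zh)_o/(Zf)_o$ as small as we wish. Put $\alpha=\eps(Zf)_o+\eps^2$ and $\beta=\eps(Zh)_o+\eps^2$. Taking $\eps>0$ small makes $\beta/\alpha$ arbitrarily small too.

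Consider the plane of vectors with values $0,u,v$ on $\{z\},U_1,U_2$. The matrix $R_{0,0}N\exp(s(R_{\eps,\theta}-I))$ preserves it, and acts on it by
$$
(u,v)\mapsto(u,v)+s\big(-\beta u,\ \alpha(\theta u-v)\big)+O(s^2).
$$
Take the power $\lfloor1/(s\alpha)\rfloor$, let $s\to0$, and then let $\beta/\alpha\to0$. By compactness, $\cM(\cP')$ contains matrices $M_0,M_1$ that act by
$$
M_\theta:(u,v)\mapsto\big(u,\ \mathrm{e}^{-1}v+(1-\mathrm{e}^{-1})\theta u\big).
$$
Alternate them, starting from $u=1$. A limit of $v$ would have to equal both $0$ and $1$. This contradicts Lemma 1. $\Box$

\section{Conclusions}

Avoiding cycles, extended by jumps and transfers, characterize robust cluster consensus for every compact set of stochastic matrices. They characterize cluster consensus itself for at most two clusters. Without transfers, they also do so for any number of clusters in both settings of \cite{Sh}, with common influence and self-loops removed. For three clusters, no algorithm decides the non-robust property for polynomial sets.

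Two questions remain. We have not determined the complexity of testing for linked cycles when the germs are given as input. Also, the second part of Theorem 3 uses many clusters, and the smallest $K$ for which undecidability persists under common influence is not known to us.

\end{document}
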